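\documentclass[aps,pra,twocolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{Evidence against local realism certifies randomness against quantum adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The evidence from a test of local realism is summarized by a
  $p$-value, which by definition constrains only classical devices.
  Here we show that any $p$-value that is valid in the presence of
  memory also certifies randomness against quantum side information.
  We assume quantum devices that do not leak information to the
  adversary, finitely many settings and outcomes, and settings drawn
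  from a known distribution independently of the devices and the
  adversary. If local realism passes a test with probability at most
  $p$, then hashing the outcomes of all but one party yields
  $\lfloor\log_2(1/p)-2\log_2(1/\epsilon)\rfloor$ private bits with
  soundness error $\epsilon$. The bound does not depend on the numbers
  of parties, settings, outcomes, or trials, or on the dimensions of
  the systems. It follows that the statistical strength of a Bell test
  is a lower bound on the conditional von Neumann entropy of these
  outcomes. When correlated settings are allowed, the rate of one
  private bit per bit of evidence cannot be improved. The result
  extends to tests of entanglement with trusted local measurements.
\end{abstract}

\maketitle

\section{Introduction}
\label{sect:introduction}
According to local realism (LR), the outcome of a measurement is fixed
by the local setting and by variables that existed before the setting
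was chosen. Bell showed that measurements on entangled systems can
contradict every such description~\cite{Bell}. Experiments that exhibit
the contradiction are performed for two purposes. One is to reject LR.
The other is to certify that nobody could have known the outcomes, which
is the basis of device-independent randomness
generation~\cite{Pironio,Colbeck} and key
distribution~\cite{BHK,Vazirani}.

For the first purpose there are general and efficient methods of data
analysis. The evidence is reported as a $p$-value that remains valid when
the local realistic (LR) model depends on earlier
trials~\cite{Barrett,Gill}. The prediction-based-ratio (PBR) protocol
makes this $p$-value decrease at the optimal asymptotic
rate~\cite{Zhang2011}, which is the statistical strength of the
experiment~\cite{vanDam}. Zhang, Glancy, and Knill gave a simplified PBR
protocol that needs only a list of Bell inequalities and is efficient
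however large the configuration is~\cite{Zhang2013}. They suggested that
the resulting $p$-values can serve as security certificates for the second
purpose, but they did not give a security theorem. The difficulty is that
a $p$-value makes no statement about quantum devices. An adversary
entangled with the devices can wait for the settings to be announced and
then choose her measurement. Her predictions for different settings need
not exist jointly, so they do not define an LR model.

Security against such an adversary is therefore proved by separate
methods, of which the most general are entropy
accumulation~\cite{EAT,GEAT} and quantum probability
estimation~\cite{QPE}. Both start from an entropy inequality that holds
for all quantum realizations of one trial. Such inequalities are known
analytically in special configurations and can otherwise be sought with
semidefinite hierarchies~\cite{BFF}, whose size grows quickly with the
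configuration. The universal bound of Miller and Shi~\cite{MillerShi}
applies to arbitrary games. However, its rate decreases with the number of
outcomes, and its threshold is not the LR bound but the best score of
quantum devices that are deterministic on one distinguished setting.

Two earlier results relate the rejection of LR directly to randomness.
For classical side information and the Clauser-Horne-Shimony-Holt (CHSH)
configuration~\cite{CHSH}, Zhang, Knill, and Bierhorst showed that PBRs
can be used to estimate the adversary's probabilities, and they identified
the resulting certificate rate with the statistical strength~\cite{ZKB}.
For quantum side information, it is known qualitatively that outcomes
violating LR cannot be perfectly predictable for all
settings~\cite{NoBound}. The usual way to make statements of this kind
quantitative is to build an LR model by performing all the measurements in
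succession, and this loses a power of the number of
settings~\cite{KKMTV}.

Here we show that, under the standard assumptions of device-independent
cryptography stated in Sec.~\ref{sect:preliminaries}, a $p$-value valid
under memory is a security certificate. For every test, the largest
probability of passing according to LR \emph{equals} the largest
conditional collision probability that a quantum adversary can attain for
the outcomes that pass (Theorem~\ref{thm:main}).

This identity has several consequences. First, a test of level $p$ yields
$\log_2(1/p)-2\log_2(1/\epsilon)$ private bits with error $\epsilon$, up
to rounding. There is no correction that depends on the configuration or
on the number of trials, and no optimization over quantum models is
needed. Second, the outcomes of one party can be left out of the
extraction, which gives a key-distribution protocol when the evidence
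exceeds the cost of error correction. Third, the statistical strength is a
lower bound on the von Neumann entropy per trial. The coefficient in this
bound is the best possible if correlated settings are allowed. Fourth, for
a fixed nonlocal source and output length and for $\epsilon\to0$, the
number of trials used is within a factor of two of the minimum over all
protocols. The results are universal rather than tailored: in small
configurations such as CHSH, the existing methods certify more bits per
trial in long experiments.

\section{Preliminaries}
\label{sect:preliminaries}
A configuration consists of $l\geq2$ parties, finite sets of settings and
outcomes for each party, and a known distribution $\mu$ of the joint
setting $z$. The parties' settings may be correlated. We write a trial
result as $x=(z,a,b)$, where $a$ lists the outcomes of the first $l-1$
parties and $b$ is the outcome of the last. Randomness will be extracted
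from $a$. To extract from all outcomes, one adds a last party with a
single setting and a single outcome. The results of $N$ trials are denoted
by $\bx=(\bz,\ba,\bb)$.

Let $\mathcal{L}$ be the set of LR distributions of one trial. It is the
convex hull of the deterministic distributions, in which $z$ has
distribution $\mu$ and each party's outcome is a function of its own
setting. An \emph{LR model} is a distribution of $\bx$ such that each
trial result, conditional on all earlier ones, has a distribution in
$\mathcal{L}$. Thus LR models have arbitrary memory. For a statistic
$T(\bx)\geq0$, we define
\begin{equation}
L(T)=\max_{\text{LR}}\,\langle T\rangle. \label{eq:LR_bound}
\end{equation}
We identify an event $\Omega$ with its indicator function and say that it
has \emph{level} $p$ if $L(\Omega)\leq p$. A function $p(\bx)$ is a
\emph{valid $p$-value} if the event $\{p(\bx)\leq s\}$ has level $s$ for
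every $s\geq0$.

A PBR is a function $R(x)\geq0$ with $\sum_x\pi(x)R(x)\leq1$ for all
$\pi\in\mathcal{L}$. A PBR protocol chooses a PBR $R_n$ from the results
preceding the $n$'th trial. The product $T=\prod_nR_n(x_n)$ then satisfies
$L(T)\leq1$, so $\min(1,1/T)$ is a valid $p$-value. The statistical
strength of a trial distribution $q$ with setting distribution $\mu$ is
\begin{equation}
S_q=\min_{\pi\in\mathcal{L}}\sum_xq(x)\log_2\frac{q(x)}{\pi(x)}.
\label{eq:strength}
\end{equation}
If $\pi^*$ attains the minimum, then $R_q=q/\pi^*$, set to zero where $q$
vanishes, is a PBR whose logarithm has mean $S_q$ under
$q$~\cite{Zhang2011}. (The PBR condition is the first-order optimality
condition for $\pi^*$.)

In a \emph{quantum model}, the parties' devices and an adversary, Eve,
start in an arbitrary joint state. Each trial has four steps.
\begin{enumerate}
\item Eve applies a quantum channel to her system, keeps one part of the
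output, and sends the rest to the devices. The channel may depend on the
earlier settings.
\item The devices apply a joint channel, which may depend on all earlier
results. Afterwards, party $j$ holds a system $D_j$.
\item The setting $z$ is drawn from $\mu$, independently of everything
else. Party $j$ measures $D_j$ with a positive-operator-valued measure
(POVM) that depends on its own setting and on the earlier results. The
devices keep the post-measurement state.
\item Eve learns $z$.
\end{enumerate}
The devices thus have arbitrary quantum memory and can communicate between
trials, but they send nothing to Eve. All systems have finite but
unrestricted dimension. We write $\rho(\bx)$ for the unnormalized final
state of Eve's system $E$ when the results are $\bx$, so that
$\tr\rho(\bx)$ is the probability of $\bx$. We also write
$\rho(\bz)=\sum_{\ba,\bb}\rho(\bx)$.

Suppose that a protocol outputs a $k$-bit string $V$ when an event
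$\Omega$ occurs and aborts otherwise. Let $\hat E$ consist of $E$, the
settings, and all seeds and public messages. Let $\rho^\Omega_{V\hat E}$
be the part of the final state in which $\Omega$ occurs, with trace
$\text{Prob}(\Omega)$. As usual, the soundness error is
\begin{equation}
\delta=\tfrac12\left\|\rho^\Omega_{V\hat E}
-2^{-k}\id_V\otimes\rho^\Omega_{\hat E}\right\|_1. \label{eq:error}
\end{equation}
If the output length depends on the results, Eve learns the length, and
the error is the sum of Eq.~\eqref{eq:error} over the possible lengths.

\section{Security certificates}
\label{sect:certificates}

\subsection{The $p$-value as a collision probability}
\label{sect:collision}
For positive semidefinite operators $\tau$ and $\sigma$, with $\tau$
supported on the support of $\sigma$, let
\begin{equation}
Q(\tau|\sigma)=\big\|\sigma^{-1/4}\tau\sigma^{-1/4}\big\|_2^2.
\end{equation}
Here $\|\cdot\|_2$ is the Hilbert-Schmidt norm, and inverses are taken on
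the support. For states, $\log_2Q$ is the sandwiched R\'enyi divergence of
order two~\cite{Renyi1,Renyi2}. Given a quantum model and a statistic
$T\geq0$, we define
\begin{equation}
C(T)=\sum_{\bz,\ba}Q\Big(\sum_{\bb}\sqrt{T(\bx)}\,\rho(\bx)
\,\Big|\,\rho(\bz)\Big). \label{eq:collision}
\end{equation}
For an event, $C(\Omega)$ is the collision probability of $\ba$
conditional on the settings and on $E$, restricted to $\Omega$. This is
the quantity that controls privacy amplification~\cite{Renner}.

\begin{theorem}\label{thm:main}
For every configuration, every number of trials, and every statistic
$T\geq0$,
\begin{equation}
\max_{\text{\rm quantum models}}C(T)=L(T). \label{eq:main}
\end{equation}
\end{theorem}

The proof is in Apps.~\ref{sect:purity} and~\ref{sect:proof_main}. Its
main step concerns one trial and one PBR. Eve's collision probability is
then a quadratic form of a self-adjoint, positive map $\Gamma$ acting on
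operators of the devices, so it is bounded by the largest eigenvalue of
$\Gamma$. To find this eigenvalue, we may iterate $\Gamma$ on the
maximally mixed state instead of the actual state. The iteration
describes a fictitious experiment in which the same systems are measured
over and over. That experiment never has any entanglement, so the
expected product of its PBRs cannot grow, and the eigenvalue is at most
one.

For $N=1$, with all outcomes included in $a$, Theorem~\ref{thm:main} says
that a function $R\geq0$ satisfies
\begin{equation}
\sum_xR(x)\,Q\big(\rho(x)\big|\rho(z)\big)\leq1 \label{eq:QEF}
\end{equation}
for all quantum models if and only if it is a PBR. Equation~\eqref{eq:QEF}
is the defining inequality of a quantum estimation factor with power
one~\cite{QPE}. In every configuration, these factors are therefore
exactly the PBRs.

\subsection{Randomness and key extraction}
\label{sect:extraction}
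A random function $h$ with $k$-bit values is two-universal if any two
distinct arguments have the same value with probability at most $2^{-k}$.
We always choose hash functions independently of the experiment and reveal
them to Eve afterwards.

\begin{theorem}\label{thm:extraction}
The following statements hold for every quantum model.

(i) Let $\Omega$ have level $p$. Suppose that, when $\Omega$ occurs, the
parties output a two-universal $k$-bit hash of $\ba$ and disclose an
$m$-bit function of $\bx$, where $m\geq0$. Then
\begin{equation}
\delta\leq\tfrac12\sqrt{2^{k+m}\,p}. \label{eq:security}
\end{equation}

(ii) Let $p(\bx)$ be a valid $p$-value and let $\epsilon>0$. Suppose that
the parties output a two-universal hash of $\ba$ whose length is the
largest integer $k\geq1$ with
\begin{equation}
k+2\log_2\frac{k(k+1)}{2}\leq\log_2\frac{1}{p(\bx)}
-2\log_2\frac1\epsilon, \label{eq:variable}
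\end{equation}
and abort if there is no such $k$. Then $\delta\leq\epsilon$.
\end{theorem}

Part (ii) allows the output length to be read off from the $p$-value after
the experiment. In general, no more than one party can be left out of the
extraction, because two omitted parties could be responsible for the whole
violation.

Part (i) gives a key-distribution protocol for two parties, Alice and Bob,
who share an authenticated public channel. Alice sends an error-correction
message and a two-universal $t$-bit tag of $\ba$, using $m$ bits in total.
From the error-correction message, the settings, and $\bb$, Bob forms an
estimate $\hat{\ba}$. He accepts if $\hat{\ba}$ has the right tag and
$(\bz,\hat{\ba},\bb)$ lies in an event of level $p$. Alice and Bob then
hash $\ba$ and $\hat{\ba}$ to $k$ bits. On acceptance, their distance from
an ideal shared key, measured as in Eq.~\eqref{eq:error}, is at most
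\begin{equation}
\tfrac12\sqrt{2^{k+m}\,p}+2^{-t}. \label{eq:key}
\end{equation}
Suppose that the honest devices produce independent trials with
distribution $q$. Then the PBR $R_q$ and Slepian-Wolf
coding~\cite{SlepianWolf} achieve every key rate below $S_q-H(A|BZ)$,
where capital letters denote the random variables of one trial. This rate
need not be positive. It is positive, for example, if $q$ violates LR and
Bob's outcome together with the settings determines Alice's outcome.
Theorem~\ref{thm:extraction} and Eq.~\eqref{eq:key} are proved in
App.~\ref{sect:proof_extraction}.

\subsection{Entropy per trial}
\label{sect:entropy}
Let $\Delta_q$ be the largest violation $\langle I\rangle_q-L(I)$ among
one-trial functions with $0\leq I\leq1$. By the minimax theorem,
$\Delta_q$ is the total variation distance from $q$ to $\mathcal{L}$.

\begin{theorem}\label{thm:entropy}
In every one-trial quantum model whose results have distribution $q$, the
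conditional von Neumann entropies satisfy
\begin{align}
H(A|ZE)&\geq S_q, \label{eq:entropy1}\\
H(AB|ZE)&\geq-\log_2(1-\Delta_q). \label{eq:entropy2}
\end{align}
\end{theorem}

The proof is in App.~\ref{sect:proof_entropy}. The second bound is useful
for weak violations, because it is at least linear in the violation,
whereas $S_q$ is typically quadratic. Both bounds concern entropies
averaged over $\mu$, not entropies for one fixed setting.

\subsection{Computational resource costs}
\label{sect:costs}
The only computations required by Theorem~\ref{thm:extraction} are the
evaluation of the $p$-value and the hashing. With the simplified PBR
protocol and $M$ Bell functions, the PBR is updated by a convex
optimization in $M$ variables, and the size of the configuration enters
only through the evaluation of these functions~\cite{Zhang2013}. Security
against quantum side information adds nothing to this cost. As with the
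$p$-value, a poor choice of Bell functions or an inexact optimization can
shorten the output but cannot compromise it. What must be known reliably
are upper bounds on the LR expectations of the Bell functions.

\section{Protocol comparison}
\label{sect:comparison}
We first show that no general theorem can extract more from $\ba$ for the
same evidence.

\begin{theorem}\label{thm:tight}
For every $\eta>0$ there is a two-party configuration with correlated
settings and two outcomes for Alice, together with a quantum distribution
$q$, with the following properties. Some one-trial event has probability
one under $q$ and level $2^{-(1-\eta)}$. Moreover, $S_q\geq1-\eta$ and
$H(A|BZ)=0$.
\end{theorem}

In this example, $N$ trials give a $p$-value of at most $2^{-(1-\eta)N}$,
while $\ba$ consists of only $N$ bits. Hence the coefficient of $S_q$ in
Eq.~\eqref{eq:entropy1} cannot be increased, and neither can the
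coefficient of $\log_2(1/p)$ in the lengths of the random string and the
key.

For a particular experiment, the bound can be far from the true entropy.
The ideal CHSH test has $S_q\approx0.046$~\cite{vanDam}, although Alice's
outcome is a perfect private bit. The comparison changes when the goal is
a short string with a very small error. The statistical strength then
limits every protocol.

\begin{theorem}\label{thm:latency}
Fix a configuration and a quantum distribution $q$ with $S_q>0$. Let
$k\geq1$ and $0<\epsilon<1/2$.

(i) Suppose that a protocol computes its decision and its $k$ output bits
from the results of $N$ trials and a public seed, and that its error is at
most $\epsilon$ for every quantum model. If it accepts independent trials
distributed according to $q$ with probability $\kappa$, then
\begin{equation}
N\geq\frac{\kappa\log_2\big(1/(2\epsilon)\big)-1}{S_q}.
\label{eq:lower}
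\end{equation}

(ii) For fixed $\eta>0$, the protocol of
Theorem~\ref{thm:extraction}(i) can be run with the PBR $R_q$ on
\begin{equation}
N=\left\lceil(1+\eta)\frac{k+2\log_2(1/\epsilon)}{S_q}\right\rceil
\end{equation}
trials so that its error is at most $\epsilon$ for every quantum model,
and it accepts such independent trials with probability tending to one as
$\epsilon\to0$.
\end{theorem}

Theorems~\ref{thm:tight} and~\ref{thm:latency} are proved in
App.~\ref{sect:proof_optimality}. As an illustration, 512 bits with error
$2^{-64}$ require a test of level $2^{-638}$. For the three-outcome test
simulated in Ref.~\cite{Zhang2013}, the simplified PBR protocol gains
$0.0675$ bits of evidence per trial. Apart from fluctuations and the
initial learning offset, this level is reached in fewer than $10^4$
trials. We do not claim net randomness expansion. The settings may consume
more random bits than are produced, but they can be made public after use.

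The results also apply when $N=1$. Take any two-party game that quantum
devices win more often than LR devices, and play $n$ copies in parallel
within a single trial. Require a winning fraction strictly between the two
values. By Rao's concentration bound for classical games~\cite{Rao}, this
event has level $e^{-cn}$ for some $c>0$ and all large $n$.
Theorem~\ref{thm:extraction} then gives a number of private bits linear in
$n$, with exponentially small error. The parallel security proofs of
Refs.~\cite{JMS,Vidick,Marwah} use particular games and
parallel-repetition techniques for entangled players. Here the game is
arbitrary, and the classical theorem suffices.

\section{Extensions}
\label{sect:extensions}
PBR protocols can test any null hypothesis described by linear
witnesses~\cite{Zhang2013}. Our proof of $C(T)\leq L(T)$ uses the nature of
the null hypothesis only in Lemma~\ref{lem:repeat}. What is needed there is
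a convex cone of unnormalized states that contains the identity, is
preserved by the measurement operators in Eq.~\eqref{eq:M}, and gives only
distributions allowed by the null hypothesis. Thus this inequality and
Theorem~\ref{thm:extraction} also hold in the two cases below. In each
case the measurements are fixed and trusted, the source is untrusted, and
$\mathcal{L}$ is replaced by the set of distributions obtained from the
null states.

The first case is a test of entanglement with local POVMs, where the null
states are the fully separable ones. The proof is unchanged. A $p$-value
for a larger null hypothesis, such as a bound on the Schmidt number, is in
particular valid for separable states and so is also a certificate.

The second case involves no spatial separation. The system consists of
qubits, each setting is a joint measurement of commuting Pauli operators,
and the whole outcome is included in $a$. The null states are the mixtures
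of stabilizer states. The identity is a sum of stabilizer states, and the
measurement projectors map stabilizer states to multiples of stabilizer
states, so the cone has the required properties. Evidence that a source
produces nonstabilizer states therefore certifies randomness at the same
rate of one bit per bit.

\appendix*
\section{}

\subsection{A bound on the adversary's purity}
\label{sect:purity}
The first lemma is a Perron-Frobenius argument for positive maps; see
Ref.~\cite{Evans} for the general theory.

\begin{lemma}\label{lem:purity}
Let $M_i$ be finitely many Hermitian operators on a finite-dimensional
space $\mathcal{H}$, and let $\Gamma(K)=\sum_iM_iKM_i$. Suppose that
$\tr\Gamma^t(\id)$ is bounded as $t\to\infty$. Then every positive
semidefinite operator $\tau$ on $\mathcal{H}\otimes E$ satisfies
\begin{equation}
\sum_i\big\|\tr_{\mathcal{H}}(M_i\tau)\big\|_2^2
\leq\big\|\tr_{\mathcal{H}}\tau\big\|_2^2. \label{eq:purity}
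\end{equation}
\end{lemma}

\emph{Proof.} Purify $\tau$, include the purifying system in
$\mathcal{H}$, and replace $M_i$ by $M_i\otimes\id$. This leaves both sides
of Eq.~\eqref{eq:purity} unchanged and multiplies $\tr\Gamma^t(\id)$ by a
constant. We may therefore assume that $\tau=|\psi\rangle\langle\psi|$.

Write $|\psi\rangle=\sum_{r,s}\Psi_{rs}|r\rangle_{\mathcal{H}}|s\rangle_E$
and $K=\Psi\Psi^\dagger$. Then $\tr_{\mathcal{H}}(M_i\tau)$ is the
transpose of $\Psi^\dagger M_i\Psi$, and its squared norm is
$\tr(KM_iKM_i)$. Hence Eq.~\eqref{eq:purity} reads
\begin{equation}
\tr\big(K\,\Gamma(K)\big)\leq\tr K^2. \label{eq:quadratic}
\end{equation}
The map $\Gamma$ is self-adjoint on the real space of Hermitian operators
with the Hilbert-Schmidt inner product. So it suffices to show that its
eigenvalues are at most one.

Let $\Gamma(Y)=\lambda Y$, where $Y$ is Hermitian with operator norm one.
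Since $-\id\leq Y\leq\id$ and $\Gamma$ preserves the operator order,
\begin{equation}
-\Gamma^t(\id)\leq\lambda^tY\leq\Gamma^t(\id).
\end{equation}
Thus $|\lambda|^t\leq\tr\Gamma^t(\id)$ for all $t$, and $|\lambda|\leq1$.
\hfill$\square$

Now fix local POVMs on $D=D_1\otimes\cdots\otimes D_l$. Let $P_{a|z}$ be
the tensor product of the POVM elements of the first $l-1$ parties, and
let $P'_{b|z}$ be the POVM element of the last party. For a PBR $R$,
define
\begin{equation}
M_{za}=\sqrt{\mu(z)}\;P_{a|z}\otimes\sum_b\sqrt{R(z,a,b)}\,P'_{b|z}.
\label{eq:M}
\end{equation}

\begin{lemma}\label{lem:repeat}
The map $\Gamma(K)=\sum_{z,a}M_{za}KM_{za}$ satisfies
$\tr\Gamma^t(\id)\leq\dim D$ for all $t$.
\end{lemma}

\emph{Proof.} Call an operator separable if it is a sum of tensor products
of positive semidefinite operators on the $D_j$. Each $M_{za}$ is a tensor
product of Hermitian operators on the $D_j$, so $\Gamma$ maps separable
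operators to separable operators.

For real numbers $s_b$ and $W=\sum_bs_bP'_{b|z}$, we have
\begin{equation}
\sum_bs_b^2P'_{b|z}-W^2=\sum_b(s_b-W)P'_{b|z}(s_b-W)\geq0.
\end{equation}
Together with $P_{a|z}^2\leq P_{a|z}$, this gives
\begin{equation}
M_{za}^2\leq\mu(z)\sum_bR(z,a,b)\,P_{a|z}\otimes P'_{b|z}.
\end{equation}
Local measurements on a separable state give a distribution in
$\mathcal{L}$. Since $R$ is a PBR, every separable $K$ therefore satisfies
\begin{align}
\tr\Gamma(K)&\leq\sum_xR(x)\mu(z)
\tr\big[(P_{a|z}\otimes P'_{b|z})K\big]\notag\\
&\leq\tr K.
\end{align}
The identity is separable, so the claim follows by induction on $t$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sect:proof_main}
We first express an arbitrary statistic through PBRs by backward
induction, as is standard for hypotheses with memory (see, for example,
Ref.~\cite{Ramdas}). We then chain the trials in the manner of
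Refs.~\cite{MillerShi,QPE}. We use the data-processing inequality
\begin{equation}
Q\big(\mathcal{E}(\tau)\big|\mathcal{E}(\sigma)\big)\leq Q(\tau|\sigma),
\label{eq:DPI}
\end{equation}
which holds for every channel $\mathcal{E}$~\cite{Renyi1,Renyi2}. By
homogeneity, it does not require $\tau$ or $\sigma$ to be normalized.

Set $T_N=T$ and
\begin{equation}
T_{n-1}(\bx_{<n})=\max_{\pi\in\mathcal{L}}\sum_x\pi(x)\,T_n(\bx_{<n},x),
\label{eq:backward}
\end{equation}
where $\bx_{<n}$ denotes the first $n-1$ results. Every LR model satisfies
$\langle T_n\rangle\leq\langle T_{n-1}\rangle$. Equality holds for the
model that, after each past, uses a deterministic maximizer in
Eq.~\eqref{eq:backward}. Hence $T_0=L(T)$.

This deterministic model is also a quantum model, with one-dimensional
systems. Its outcomes are functions of $\bz$, so Eq.~\eqref{eq:collision}
reduces to $C(T)=\langle T\rangle=L(T)$. It remains to prove
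$C(T)\leq L(T)$ for every quantum model.

Both sides are continuous in $T$, so we may assume that $T>0$. Then all
$T_n$ are positive. Let $C_n$ be the expression in
Eq.~\eqref{eq:collision} for the statistic $T_n$ and for Eve's states
after $n$ trials. We have $C_N=C(T)$. We also have $C_0=T_0$, because
$Q(\rho|\rho)=1$ for a normalized state $\rho$. We show that
$C_n\leq C_{n-1}$.

In the rest of the proof, $\bz$, $\ba$, and $\bb$ refer to the first $n-1$
trials, and $z$, $a$, and $b$ refer to the $n$'th. Fix $\bz$ and $\ba$,
omitting settings of probability zero. Let $\mathcal{E}$ be Eve's channel
in step 1 of the $n$'th trial, followed by the trace over the part that
she sends. This channel depends on $\bz$ only. Put
$\sigma=\mathcal{E}(\rho(\bz))$.

Let $\tau_{\bb}$ be the unnormalized state of the devices and Eve after
step 2, for the past $(\bz,\ba,\bb)$. Step 2 preserves the trace and does
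not act on Eve's system, so
\begin{equation}
\tr_D\tau_{\bb}=\mathcal{E}\big(\rho(\bz,\ba,\bb)\big)\leq\sigma.
\label{eq:marginal}
\end{equation}
We may thus restrict Eve's space to the support of $\sigma$. After the
measurement, her states are
\begin{equation}
\rho(\bz z,\ba a,\bb b)=\mu(z)
\tr_D\big[(P_{a|z}\otimes P'_{b|z})\tau_{\bb}\big],
\label{eq:update}
\end{equation}
where the POVMs may depend on the past. Summing over all present and past
outcomes gives $\rho(\bz z)=\mu(z)\sigma$.

By Eq.~\eqref{eq:backward}, for each $\bb$ the function
\begin{equation}
R_{\bb}(x)=\frac{T_n\big((\bz,\ba,\bb),x\big)}{T_{n-1}(\bz,\ba,\bb)}
\end{equation}
is a PBR. Let $M^{\bb}_{za}$ be the operators of Eq.~\eqref{eq:M} for this
PBR and for the POVMs used after this past. On the direct sum
$\mathcal{H}=\bigoplus_{\bb}D$ and on $\mathcal{H}\otimes E$,
respectively, define
\begin{align}
M_{za}&=\bigoplus_{\bb}M^{\bb}_{za},\\
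\tau&=\bigoplus_{\bb}\sqrt{T_{n-1}(\bz,\ba,\bb)}\;
\sigma^{-1/4}\tau_{\bb}\,\sigma^{-1/4}.
\end{align}
For the map $\Gamma$ built from the $M_{za}$, the operator $\Gamma^t(\id)$
is block diagonal. Lemma~\ref{lem:repeat} bounds the trace of each block,
so Lemma~\ref{lem:purity} applies.

By Eq.~\eqref{eq:update} and the identity $Q(sY|s\sigma)=sQ(Y|\sigma)$ for
$s>0$, the term of $C_n$ with index $(\bz z,\ba a)$ equals
$\|\tr_{\mathcal{H}}(M_{za}\tau)\|_2^2$. Put
\begin{equation}
Y=\sum_{\bb}\sqrt{T_{n-1}(\bz,\ba,\bb)}\,\rho(\bz,\ba,\bb).
\end{equation}
Lemma~\ref{lem:purity} and Eqs.~\eqref{eq:marginal} and~\eqref{eq:DPI} give
\begin{align}
\sum_{z,a}\big\|\tr_{\mathcal{H}}(M_{za}\tau)\big\|_2^2
&\leq\big\|\tr_{\mathcal{H}}\tau\big\|_2^2\notag\\
&=Q\big(\mathcal{E}(Y)\big|\mathcal{E}(\rho(\bz))\big)\notag\\
&\leq Q\big(Y\big|\rho(\bz)\big).
\end{align}
The last expression is the term of $C_{n-1}$ with index $(\bz,\ba)$.
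Summing over $\bz$ and $\ba$ gives $C_n\leq C_{n-1}$. \hfill$\square$

\subsection{The error of the extracted bits}
\label{sect:proof_extraction}
For Theorem~\ref{thm:extraction}(i), we follow the proof of the quantum
leftover hash lemma~\cite{Renner}, keeping track of the event and of the
disclosed message $u(\bx)$. Let $\tau_{\bz u\ba}$ be the sum of $\rho(\bx)$
over those $\bb$ for which $\bx\in\Omega$ and $u(\bx)=u$. Define
\begin{equation}
Y_{h\bz uv}=\sum_{\ba}\big([h(\ba)=v]-2^{-k}\big)\tau_{\bz u\ba},
\end{equation}
where square brackets denote an indicator. Then
\begin{equation}
2\delta=\mathbb{E}_h\sum_{\bz,u,v}\|Y_{h\bz uv}\|_1.
\end{equation}
Let a tilde denote multiplication by $\rho(\bz)^{-1/4}$ on both sides.
H\"older's inequality gives
$\|Y\|_1\leq\sqrt{\tr\rho(\bz)}\,\|\tilde Y\|_2$. Since
$\sum_{\bz,u,v}\tr\rho(\bz)=2^{k+m}$, the Cauchy-Schwarz inequality yields
\begin{equation}
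(2\delta)^2\leq2^{k+m}\,\mathbb{E}_h\sum_{\bz,u,v}
\|\tilde Y_{h\bz uv}\|_2^2. \label{eq:hash}
\end{equation}
For fixed $\bz$ and $u$, which we suppress,
\begin{align}
&\mathbb{E}_h\sum_v\|\tilde Y_{hv}\|_2^2\notag\\
&\quad=\sum_{\ba,\ba'}\big(\text{Prob}(h(\ba)=h(\ba'))-2^{-k}\big)
\tr(\tilde\tau_{\ba}\tilde\tau_{\ba'})\notag\\
&\quad\leq\sum_{\ba}\|\tilde\tau_{\ba}\|_2^2.
\end{align}
Here we used two-universality and the fact that a product of two positive
semidefinite operators has non-negative trace. The same fact shows that
$\sum_u\|\tilde\tau_{\bz u\ba}\|_2^2\leq
\|\sum_u\tilde\tau_{\bz u\ba}\|_2^2$. So the right-hand side of
Eq.~\eqref{eq:hash} is at most $2^{k+m}C(\Omega)$, and
$C(\Omega)\leq p$ by Theorem~\ref{thm:main}. This proves part (i).

For part (ii), every result sequence with possible settings has positive
probability in the LR model with uniformly random outcomes. A valid
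$p$-value is therefore positive on such sequences, and the output length
is finite. By Eq.~\eqref{eq:variable}, the event that the length is $k$
has level $4\epsilon^22^{-k}/(k(k+1))^2$. By part (i), it contributes at
most $\epsilon/(k(k+1))$ to the error. These contributions sum to
$\epsilon$.

For Eq.~\eqref{eq:key}, let $\Omega$ be the event of level $p$ that Bob
tests, and condition on the seeds of the code and the tag. The event that
Bob accepts with $\hat{\ba}=\ba$ is then determined by $\bx$ and contained
in $\Omega$, so it has level $p$. On this event the keys agree, and part
(i) applies. The estimate $\hat{\ba}$ does not depend on the tag, so the
probability of accepting with $\hat{\ba}\neq\ba$, averaged over the seeds,
is at most $2^{-t}$. The triangle inequality gives Eq.~\eqref{eq:key}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:entropy}}
\label{sect:proof_entropy}
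Since $A$ is classical, Eq.~\eqref{eq:entropy1} holds if $S_q=0$.
Otherwise, fix $0<\eta<S_q/2$ and run $N$ independent copies of the model.
The event
\begin{equation}
\Omega=\Big\{\prod_{n}R_q(x_n)\geq2^{N(S_q-\eta)}\Big\}
\end{equation}
has level $2^{-N(S_q-\eta)}$ by Markov's inequality. Its probability tends
to one by the law of large numbers.

Let $V$ be a two-universal hash of $\ba$ with
$k=\lfloor N(S_q-2\eta)\rfloor$ bits, computed whether or not $\Omega$
occurs. By Theorem~\ref{thm:extraction}(i), the state of $V\hat E$ is
within trace distance
\begin{equation}
\xi_N=\tfrac12\,2^{-N\eta/2}+1-\text{Prob}(\Omega)
\end{equation}
of a state in which $V$ is uniform and independent of $\hat E$. For two
states within trace distance $\xi$, the conditional entropies of a $k$-bit
register differ by at most $2\xi k+2$~\cite{Winter}. Applying a function
to a classical register cannot increase its conditional entropy, so
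\begin{equation}
N\,H(A|ZE)\geq H(V|\hat E)\geq(1-2\xi_N)k-2.
\end{equation}
Dividing by $N$ and letting $N\to\infty$ and then $\eta\to0$ gives
Eq.~\eqref{eq:entropy1}.

For Eq.~\eqref{eq:entropy2}, let $\gamma(x)=Q(\rho(x)|\rho(z))$. Because
$\rho(x)\leq\rho(z)$,
\begin{equation}
\gamma(x)=\tr\big[\rho(x)\,\rho(z)^{-1/2}\rho(x)\rho(z)^{-1/2}\big]
\leq q(x).
\end{equation}
Let $0\leq I\leq1$ attain $\Delta_q$. Theorem~\ref{thm:main}, with all
outcomes included in $a$, gives $\sum_xI(x)\gamma(x)\leq L(I)$. Therefore
\begin{equation}
\sum_x\gamma(x)\leq L(I)+\sum_x\big(1-I(x)\big)q(x)=1-\Delta_q.
\end{equation}
Finally, $H(AB|ZE)\geq-\log_2\sum_x\gamma(x)$, because the relative entropy
is at most the sandwiched R\'enyi divergence of order two~\cite{Renyi1}.
\hfill$\square$

\subsection{Optimality}
\label{sect:proof_optimality}
\emph{Proof of Theorem~\ref{thm:tight}.} We use the following form of the
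magic-square game~\cite{CHTW}. Bob receives a uniformly random row or
column of a $3\times3$ array and assigns signs to its three cells. Their
product must be $+1$ for a row and $-1$ for a column. Alice receives a
uniformly random one of these cells and outputs a sign. They win if they
agree on that cell. Quantum devices can win with certainty, and LR devices
win with probability at most $17/18$. By Raz's theorem~\cite{Raz}, the
largest LR probability $\omega_n$ of winning $n$ parallel copies tends to
zero.

We reduce Alice's answer to one sign by taking a random parity, as in
Ref.~\cite{GL}. In one trial, Bob's setting is a list of $n$ rows or
columns, and his outcome is a list of $n$ assignments. Alice's setting is
the corresponding list $y$ of cells, together with an independent,
uniformly random subset $J\subseteq\{1,\ldots,n\}$. Let
$w\in\{\pm1\}^n$ be the signs that Bob assigns to the cells in $y$. The
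trial is won if Alice's outcome is $\prod_{j\in J}w_j$. Quantum devices
win with certainty by playing the $n$ copies and multiplying Alice's
answers in $J$. For their distribution $q$, we have $H(A|BZ)=0$.

Consider a deterministic LR strategy in which Alice outputs $f_y(J)$, and
let
\begin{equation}
\hat f_y(w')=\mathbb{E}_J\Big[f_y(J)\prod_{j\in J}w'_j\Big].
\end{equation}
Since $w$ does not depend on $J$, the strategy wins with probability
$(1+\mathbb{E}\hat f_y(w))/2$. By Parseval's identity, the numbers
$\hat f_y(w')^2$ sum to one. If Alice answers the $n$ parallel copies with
a string $w'$ sampled from this distribution, all copies are won with
probability $\mathbb{E}\hat f_y(w)^2$, which is therefore at most
$\omega_n$. Thus winning the trial has level $(1+\sqrt{\omega_n})/2$. This
is at most $2^{-(1-\eta)}$ for large $n$. Data processing of the
divergence in Eq.~\eqref{eq:strength} then gives $S_q\geq1-\eta$.
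\hfill$\square$

\emph{Proof of Theorem~\ref{thm:latency}.} In a deterministic LR model, the
decision and the output are functions of the settings and the seed, which
Eve knows. The error is then $1-2^{-k}\geq1/2$ times the probability of
accepting, so this probability is at most $2\epsilon$. Independent trials
distributed according to $\pi^*$ form a mixture of deterministic models, so
they are accepted with probability $\kappa'\leq2\epsilon$. Data processing
gives
\begin{align}
NS_q&\geq\kappa\log_2\frac{\kappa}{\kappa'}
+(1-\kappa)\log_2\frac{1-\kappa}{1-\kappa'}\notag\\
&\geq\kappa\log_2\frac{1}{2\epsilon}-1,
\end{align}
which is Eq.~\eqref{eq:lower}.

For part (ii), accept when $\prod_nR_q(x_n)\geq2^k/\epsilon^2$. This event
has level $2^{-k}\epsilon^2$, so the error is at most $\epsilon/2$ by
Eq.~\eqref{eq:security}. The logarithm of the threshold is at most
$NS_q/(1+\eta)$, and $N\to\infty$ as $\epsilon\to0$. By the law of large
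numbers, the probability of accepting tends to one. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Bell}
J.~S. Bell.
\newblock On the Einstein Podolsky Rosen paradox.
\newblock {\em Physics}, 1:195, 1964.

\bibitem{Pironio}
S.~Pironio \emph{et al.}
\newblock Random numbers certified by Bell's theorem.
\newblock {\em Nature}, 464:1021, 2010.

\bibitem{Colbeck}
R.~Colbeck and A.~Kent.
\newblock Private randomness expansion with untrusted devices.
\newblock {\em J. Phys. A}, 44:095305, 2011.

\bibitem{BHK}
J.~Barrett, L.~Hardy, and A.~Kent.
\newblock No signaling and quantum key distribution.
\newblock {\em Phys. Rev. Lett.}, 95:010503, 2005.

\bibitem{Vazirani}
U.~Vazirani and T.~Vidick.
\newblock Fully device-independent quantum key distribution.
\newblock {\em Phys. Rev. Lett.}, 113:140501, 2014.

\bibitem{Barrett}
J.~Barrett, D.~Collins, L.~Hardy, A.~Kent, and S.~Popescu.
\newblock Quantum nonlocality, Bell inequalities, and the memory loophole.
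\newblock {\em Phys. Rev. A}, 66:042111, 2002.

\bibitem{Gill}
R.~D. Gill.
\newblock Time, finite statistics, and Bell's fifth position.
\newblock arXiv:quant-ph/0301059, 2003.

\bibitem{Zhang2011}
Y.~Zhang, S.~Glancy, and E.~Knill.
\newblock Asymptotically optimal data analysis for rejecting local realism.
\newblock {\em Phys. Rev. A}, 84:062118, 2011.

\bibitem{vanDam}
W.~van Dam, R.~D. Gill, and P.~D. Gr\"unwald.
\newblock The statistical strength of nonlocality proofs.
\newblock {\em IEEE Trans. Inf. Theory}, 51:2812, 2005.

\bibitem{Zhang2013}
Y.~Zhang, S.~Glancy, and E.~Knill.
\newblock Efficient quantification of experimental evidence against local
realism.
\newblock arXiv:1303.7464, 2013.

\bibitem{EAT}
F.~Dupuis, O.~Fawzi, and R.~Renner.
\newblock Entropy accumulation.
\newblock {\em Commun. Math. Phys.}, 379:867, 2020.

\bibitem{GEAT}
T.~Metger, O.~Fawzi, D.~Sutter, and R.~Renner.
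\newblock Generalised entropy accumulation.
\newblock arXiv:2203.04989, 2022.

\bibitem{QPE}
E.~Knill, Y.~Zhang, and H.~Fu.
\newblock Quantum probability estimation for randomness with quantum side
information.
\newblock arXiv:1806.04553, 2018.

\bibitem{BFF}
P.~Brown, H.~Fawzi, and O.~Fawzi.
\newblock Device-independent lower bounds on the conditional von Neumann
entropy.
\newblock {\em Quantum}, 8:1445, 2024.

\bibitem{MillerShi}
C.~A. Miller and Y.~Shi.
\newblock Universal security for randomness expansion from the
spot-checking protocol.
\newblock {\em SIAM J. Comput.}, 46:1304, 2017.

\bibitem{CHSH}
J.~F. Clauser, M.~A. Horne, A.~Shimony, and R.~A. Holt.
\newblock Proposed experiment to test local hidden-variable theories.
\newblock {\em Phys. Rev. Lett.}, 23:880, 1969.

\bibitem{ZKB}
Y.~Zhang, E.~Knill, and P.~Bierhorst.
\newblock Certifying quantum randomness by probability estimation.
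\newblock arXiv:1811.11928, 2018.

\bibitem{NoBound}
R.~Ramanathan, Y.~Liu, Y.~Wu, and S.~Pironio.
\newblock No bound randomness in quantum nonlocality.
\newblock arXiv preprint, 2025.

\bibitem{KKMTV}
J.~Kempe, H.~Kobayashi, K.~Matsumoto, B.~Toner, and T.~Vidick.
\newblock Entangled games are hard to approximate.
\newblock arXiv:0704.2903, 2007.

\bibitem{Renyi1}
M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel.
\newblock On quantum R\'enyi entropies: A new generalization and some
properties.
\newblock {\em J. Math. Phys.}, 54:122203, 2013.

\bibitem{Renyi2}
M.~M. Wilde, A.~Winter, and D.~Yang.
\newblock Strong converse for the classical capacity of
entanglement-breaking and Hadamard channels via a sandwiched R\'enyi
relative entropy.
\newblock {\em Commun. Math. Phys.}, 331:593, 2014.

\bibitem{Renner}
R.~Renner.
\newblock {\em Security of Quantum Key Distribution}.
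\newblock PhD thesis, ETH Zurich, 2005. arXiv:quant-ph/0512258.

\bibitem{SlepianWolf}
D.~Slepian and J.~K. Wolf.
\newblock Noiseless coding of correlated information sources.
\newblock {\em IEEE Trans. Inf. Theory}, 19:471, 1973.

\bibitem{Rao}
A.~Rao.
\newblock Parallel repetition in projection games and a concentration
bound.
\newblock {\em SIAM J. Comput.}, 40:1871, 2011.

\bibitem{JMS}
R.~Jain, C.~A. Miller, and Y.~Shi.
\newblock Parallel device-independent quantum key distribution.
\newblock arXiv:1703.05426, 2017.

\bibitem{Vidick}
T.~Vidick.
\newblock Parallel DIQKD from parallel repetition.
\newblock arXiv:1703.08508, 2017.

\bibitem{Marwah}
A.~Marwah and F.~Dupuis.
\newblock Security proof for parallel DIQKD.
\newblock arXiv:2507.03991, 2025.

\bibitem{Evans}
D.~E. Evans and R.~H{\o}egh-Krohn.
\newblock Spectral properties of positive maps on $C^*$-algebras.
\newblock {\em J. London Math. Soc. (2)}, 17:345, 1978.

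\bibitem{Ramdas}
A.~Ramdas, J.~Ruf, M.~Larsson, and W.~M. Koolen.
\newblock Testing exchangeability: Fork-convexity, supermartingales and
e-processes.
\newblock {\em Int. J. Approx. Reason.}, 141:83, 2022.

\bibitem{Winter}
A.~Winter.
\newblock Tight uniform continuity bounds for quantum entropies:
Conditional entropy, relative entropy distance and energy constraints.
\newblock {\em Commun. Math. Phys.}, 347:291, 2016.

\bibitem{CHTW}
R.~Cleve, P.~H{\o}yer, B.~Toner, and J.~Watrous.
\newblock Consequences and limits of nonlocal strategies.
\newblock In {\em Proc. 19th IEEE Conference on Computational Complexity},
page 236, 2004.

\bibitem{Raz}
R.~Raz.
\newblock A parallel repetition theorem.
\newblock {\em SIAM J. Comput.}, 27:763, 1998.

\bibitem{GL}
O.~Goldreich and L.~A. Levin.
\newblock A hard-core predicate for all one-way functions.
\newblock In {\em Proc. 21st ACM Symposium on Theory of Computing},
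page 25, 1989.

\end{thebibliography}

\end{document}
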